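# The Gap between Convexity and SOS-Convexity in Every Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** A polynomial is *$m$-convex* if its $m$-th derivative along every line is nonnegative. It is *$m$-sos-convex* if this derivative is a sum of squares (sos) in the base point and the direction. For $m=0$, Hilbert determined the dimensions $n$ and degrees $d$ in which the two notions agree. For $m=2$, the work of Ahmadi and Parrilo, completed with Blekherman, gives the same list. We ask what happens for the other even orders, and answer the question completely.

For forms in $n\ge2$ variables, the notions agree exactly when $d=2$, or $(n,d)=(3,4)$, or $n=2$ and $\min\{m,d-m\}\le2$, or $(n,d,m)=(2,8,4)$. So Hilbert's list is correct at every order in three or more variables, but fails for binary forms in every even degree from ten on. For polynomials and $m\ge4$, the notions agree exactly when $n=1$, or $n=2$ and $d\le m+2$, or $(n,d,m)=(3,4,4)$. We also show that for $d\ge16$ and $4\le m\le d-4$, the cone of $m$-convex binary forms has no semidefinite representation of any size.

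## 1 Introduction

### 1.1 Nonnegativity, convexity, and Hilbert's list

Hilbert [6] proved that all nonnegative forms of even degree $d$ in $n\ge2$ variables are sums of squares exactly when $n=2$, $d=2$, or $(n,d)=(3,4)$. Helton and Nie [5] introduced a sum of squares certificate for convexity, called sos-convexity. Ahmadi and Parrilo [2] showed that it is exact in the same cases. The proof for ternary quartics is in their later paper with Blekherman [1].

The concluding section of [2] asks whether a common reason lies behind the two lists. There is a direct way to test this. Hilbert's theorem concerns the derivative of order zero, and the theorem of [2] concerns the derivative of order two. *Do derivatives of order four, six, and beyond give the same list?*

### 1.2 Convexity of higher order

For a polynomial $p$ and an even integer $m\ge0$, put
$$D^mp(x;y)=\frac{d^m}{d\lambda^m}\,p(x+\lambda y)\Big|_{\lambda=0}.$$
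We call $p$ *$m$-convex* if $D^mp$ is nonnegative, and *$m$-sos-convex* if $D^mp$ is a sum of squares in $(x,y)$. Convexity of higher order is a classical notion [8]. For $m\ge2$ it says that $p$ lies above all of its Taylor polynomials of degree $m-1$. Odd orders are of no interest here, since $D^mp$ is then odd in $y$.

To our knowledge, the gap between these two notions has not been studied for $m>2$, but two lines of work come close. The dual of the cone of $m$-convex forms is generated by the products $\ell_1^{d-m}\ell_2^m$ of powers of linear forms, and is one of Reznick's blenders [12]. Also, a binary form of degree $2m$ is $m$-convex exactly when an associated three-dimensional Hankel tensor is positive semidefinite. Li, Qi and Xu [7] asked whether positive semidefinite Hankel tensors are sos; see also [9]. If the tensor is sos, then the form is $m$-sos-convex, so a gap in our sense implies a gap in theirs.

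### 1.3 Contributions and organization of the paper

Section 2 collects background. Section 3 extends to order $m$ the three equivalent definitions of sos-convexity in [2]. Section 4 presents a binary form of degree ten that is 4-convex but not 4-sos-convex. Section 5 contains the main results, Theorems 5.1 and 5.2, which settle every dimension, degree and order. Section 6 shows that, with at most four exceptions up to symmetry, no other semidefinite program closes the gap for binary forms. Section 7 ends with an open problem.

Our constructions follow Hilbert's idea of perturbing a sum of squares and exploiting linear relations among the values of the squared polynomials; see [11]. The rescaling near a point is adapted from Scheiderer [13] and Fawzi [4]. The main difficulty is the lack of room. For a binary form, $D^mp$ has $(m+1)(d-m+1)$ coefficients but only $d+1$ free parameters. None of the proofs given here needs a computer.

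## 2 Preliminaries

### 2.1 Background on sums of squares

We write *psd* for nonnegative. We write a sum of squares as $|R|^2$, where $R$ is a vector of polynomials. Three standard facts will be used.

**(F1)** The length of $R$ can be bounded in terms of the degree and the number of variables. If a family $|R|^2$ of bounded degree is pointwise bounded, then the coefficients of $R$ are bounded. In particular, the sos cone is closed.

**(F2)** The exponents occurring in $R$ lie in half the Newton polytope of $|R|^2$ [10].

**(F3)** Let $F$ and $Q\ge0$ be continuous on a compact set, with $F>0$ on the zeros of $Q$. Then $F+MQ>0$ for all large $M$.

We also use the biform theorem.

**Theorem 2.1** ([3, Sec. 7]). *Let $f(y,z)$ be homogeneous in $y\in\mathbb R^2$ and a quadratic form in $z\in\mathbb R^k$. If $f$ is psd, then it is sos.*

### 2.2 Background on convexity of order $m$

Throughout, $d\ge2$ and $0\le m\le d$ are even. Let $\tilde C^m_{n,d}$ and $\tilde{\Sigma C}^m_{n,d}$ be the cones of $m$-convex and $m$-sos-convex polynomials of degree at most $d$ in $n$ variables. Let $C^m_{n,d}$ and $\Sigma C^m_{n,d}$ be the corresponding cones of forms of degree $d$. The known results for forms read as follows.

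**Theorem 2.2** ([6] for $m=0$; [2, 1] for $m=2$). *Let $m\in\{0,2\}$ and $n\ge2$. Then $\Sigma C^m_{n,d}=C^m_{n,d}$ exactly when $n=2$, $d=2$, or $(n,d)=(3,4)$.*

If $p$ is a form of degree $d$, then $D^mp(x;y)/m!$ is the part of $p(x+y)$ of degree $m$ in $y$. Therefore
$$\frac{D^mp(x;y)}{m!}=\frac{D^{d-m}p(y;x)}{(d-m)!},\tag{1}$$
and the orders $m$ and $d-m$ define the same cones of forms.

For binary forms, write $\{2\alpha,2\beta\}=\{m,d-m\}$ with $\alpha\ge\beta$. To $p=\sum_j\binom djp_jx_1^{d-j}x_2^j$ associate the linear functional $L$ with $L(z^j)=p_j$. Then $p(x)=L((x_1+x_2z)^d)$, so $D^{2\beta}p(x;y)$ is a positive multiple of
$$L\big((x_1+x_2z)^{2\alpha}(y_1+y_2z)^{2\beta}\big).\tag{2}$$
Setting $x=(1,s)$ and $y=(t,1)$ gives
$$h(s,t)=\sum_{i=0}^{2\alpha}\sum_{l=0}^{2\beta}\binom{2\alpha}{i}\binom{2\beta}{l}\,p_{2\beta+i-l}\,s^it^l.\tag{3}$$
Let $\mathcal H_{\alpha,\beta}$ be the space of all polynomials (3). The form $p$ is $m$-convex exactly when $h$ is psd, and $m$-sos-convex exactly when $h$ is sos.

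## 3 Equivalent algebraic relaxations for convexity of order $m$

One can also define $m$-convexity by finite differences or by Taylor remainders. The argument of [2, Thm. 3.1] shows that all three definitions have the same sos version.

**Theorem 3.1.** *For $m\ge2$, if one of the following polynomials is sos, then so are the other two:*

**(a)** $\sum_{j=0}^m(-1)^j\binom mj\,p(x+jy)$;

**(b)** $p(x+y)-\sum_{j<m}D^jp(x;y)/j!$;

**(c)** $D^mp(x;y)$.

*Proof.* The polynomials (a) and (b) are respectively equal to
$$\int_{[0,1]^m}D^mp\big(x+(u_1+\dots+u_m)y;\,y\big)\,du,\qquad \int_0^1\frac{(1-u)^{m-1}}{(m-1)!}\,D^mp(x+uy;y)\,du.$$
By (F1), both are sos if (c) is. Conversely, replace $y$ by $\varepsilon y$ in either integral, divide by $\varepsilon^m$, and let $\varepsilon\to0$. The limit is a positive multiple of (c). ∎

## 4 A binary form that is 4-convex but not 4-sos-convex

**Theorem 4.1.** *The form*
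$$601x_1^{10}-300x_1^9x_2+45x_1^8x_2^2+360000x_2^{10}$$
*belongs to $C^4_{2,10}\setminus\Sigma C^4_{2,10}$.*

*Proof.* Replace $x_2$ by $10x_2$ and divide by $100$. Then $p_0=6.01$, $p_1=-3$, $p_2=1$ and $p_{10}=N^2$, where $N=6\cdot10^6$. With $(\alpha,\beta)=(3,2)$, formula (3) gives
$$\begin{aligned}h&=N^2s^6+6t^2+(24s-12)t^3+(15s^2-18s+6.01)t^4\\&=N^2s^6+6st^3+\tfrac{4}{500}t^4+t^2\Big[6\big(1-t+\tfrac32st\big)^2+\tfrac32(st)^2+\tfrac1{500}t^2\Big].\end{aligned}$$

Apply the Cauchy–Schwarz inequality to $1=(1-t+\frac32st)-\frac32st+t$. It shows that the bracket is at least $(\frac16+\frac32+500)^{-1}>\frac1{502}$. Since $N^2>502\cdot500^4$, the arithmetic-geometric mean inequality gives
$$N^2s^6+\frac{t^2}{502}+4\cdot\frac{t^4}{500}\ge6|st^3|.$$
Hence $h$ is psd.

Suppose that $h=|R_0(s)+tR_1(s)+t^2R_2(s)|^2$. The coefficients of $t^0$ and $t^1$ show that $R_0=Ns^3e$ for a unit vector $e$, and that $e\cdot R_1=0$. The coefficient of $t^4$ shows that $c(s)=-e\cdot R_2(s)$ is affine, with
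$$c(s)^2\le15s^2-18s+6.01.\tag{4}$$
At $t=1$ we have $(Ns^3-c(s))^2\le h(s,1)$, and therefore
$$-2Ns^3c(s)\le15s^2+6s+0.01.$$
This gives $c(-1/400)<-0.026$ and $c(1/100)>-0.006$. So the slope of $c$ exceeds $1.6$, and $c(0.6)>0.9$. But (4) gives $c(0.6)^2\le0.61$, a contradiction. ∎

## 5 Characterization of the gap in every order

We now state the main results, first for polynomials and then for forms.

**Theorem 5.1.** *Let $m\ge4$. Then $\tilde{\Sigma C}^m_{n,d}=\tilde C^m_{n,d}$ if and only if*

- *$n=1$, or*
- *$n=2$ and $d\le m+2$, or*
- *$(n,d,m)=(3,4,4)$.*

**Theorem 5.2.** *Let $n\ge2$. Then $\Sigma C^m_{n,d}=C^m_{n,d}$ if and only if*

- *$d=2$ or $(n,d)=(3,4)$, or*
- *$n=2$ and $\min\{m,d-m\}\le2$, or*
- *$(n,d,m)=(2,8,4)$.*

**Remark 5.1 (Comparison with Hilbert's list).** For forms, Hilbert's list is correct at every order when $n\ge3$ or $d\le8$. The form of Theorem 4.1 is thus a departure from it in the smallest possible degree. For polynomials, the case $(n,d)=(2,4)$ of [2] turns out to be the first member of an infinite family, $n=2$ and $d=m+2$.

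**Remark 5.2 (Homogenization).** At orders zero and two, there is a gap for polynomials in $n$ variables exactly when there is one for forms in $n+1$ variables. A direct proof of this at order two is asked for in [2]. The statement is false for every $m\ge4$, as the case $n=1$, $d=m+6$ shows. Any such proof must therefore use something specific to second derivatives.

### 5.1 Proofs of Theorems 5.1 and 5.2: cases of equality

**Theorem 5.3.** *Equality holds in the three cases listed in Theorem 5.1.*

*Proof.* If $n=1$, then $D^mp=y^mp^{(m)}(x)$, and psd univariate polynomials are sos. If $n=2$ and $d\le m+2$, then $D^mp$ has degree at most two in $x$. Homogenize it to a quadratic form in $x$ and apply Theorem 2.1. If $(n,d,m)=(3,4,4)$, then $D^4p$ is a ternary quartic form in $y$ alone, and Hilbert's theorem applies. ∎

For forms, the cases with $\min\{m,d-m\}\le2$ follow from (1) and Theorem 2.2. One case remains. The ternary quartic in its proof is the one used in [12, Prop. 3.9] to describe the dual of the sums of fourth powers.

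**Theorem 5.4.** $\Sigma C^4_{2,8}=C^4_{2,8}$.

*Proof.* Let $p\in C^4_{2,8}$. Consider the ternary quartic $F(q)=L(q^4)$, where $q=q_0+q_1z+q_2z^2$. By (2), $F(q)\ge0$ whenever $q$ is a product of two real affine polynomials.

Any other $q$ equals $\pm(u^2+v^2)$ with $u,v$ affine. Then $q^4$ is a positive multiple of
$$\int_0^{2\pi}(u\cos\theta+v\sin\theta)^8\,d\theta,$$
so $F(q)\ge0$ in this case too. By Hilbert's theorem, $F$ is sos. Substituting $q=(x_1+x_2z)(y_1+y_2z)$ shows that (2) is sos. ∎

### 5.2 Proofs of Theorems 5.1 and 5.2: cases of strict inclusion

#### 5.2.1 Minimal polynomials and forms of degree eight

The equality in Theorem 5.4 is lost if we drop homogeneity or add a variable.

**Theorem 5.5.** *$\tilde{\Sigma C}^4_{2,8}\ne\tilde C^4_{2,8}$ and $\Sigma C^4_{3,8}\ne C^4_{3,8}$.*

*Proof.* Let $q$ and $r$ be univariate polynomials of degree at most four, and put
$$H(u,t,\xi)=(u^2-t^2)^2-4u-6t^2\xi+q(t)+r(\xi).\tag{5}$$
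Let
$$p=F_1(x_1)+F_2(x_2)+F_3(x_1,x_2)-\tfrac1{12}x_1^2x_2^3,$$
where $F_1^{(4)}=(x_1^2-1)^2$, $F_2^{(4)}=r$, and $F_3$ is the quartic form with $24F_3(t,1)=q(t)$. Then $p$ has degree eight, and
$$D^4p\big(x;(t,1)\big)=H(tx_1,t,x_2).$$
In every monomial of this polynomial, the exponent of $x_1$ is at most that of $t$. By (F2), the same holds for the squared polynomials in any sos decomposition. So if $p$ is 4-sos-convex, then $H$ is sos. It suffices to find a psd polynomial (5) that is not sos.

Put $\tau=\sqrt{7/2}$, $\delta=10^{-3}$, and
$$\Phi(u,t)=(u^2-t^2)^2-4u+3+\delta+\frac{19t}{4\tau}+Nt^2(t-\tau)^2.$$
Then
$$\Phi(u,0)=(u-1)^2(u^2+2u+3)+\delta,\qquad\Phi(u,\tau)=(u-2)^2(u^2+4u+5)+\delta.$$
By (F3), applied to the homogenization on the unit sphere, we can fix $N>0$ with $\Phi>0$.

For $X>0$, define $c$ by $cX=1-\min(\Phi-6Xt^2)$, and put
$$H=\Phi(u,t)-6t^2\xi+c\xi+M\xi^2(\xi-X)^2.$$
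This has the form (5). It is positive on the planes $\xi=0$ and $\xi=X$, and the leading form of $\Phi$ is positive definite. By (F3) again, $H$ is psd for a suitable $M=M(X)$.

Suppose that $H=|R|^2$ for arbitrarily large $X$. The vector $R$ is quadratic. If $\gamma$ is its coefficient of $ut$, then
$$R(u_1,t_1,\xi)-R(u_1,t_2,\xi)-R(u_2,t_1,\xi)+R(u_2,t_2,\xi)=(u_1-u_2)(t_1-t_2)\,\gamma.\tag{6}$$
Taking $\xi=0$, $u_i\in\{1,2\}$ and $t_i\in\{0,\tau\}$ gives
$$\tau|\gamma|\ge\sqrt{11+\delta}-\sqrt{10+\delta}-2\sqrt\delta>0.$$

Now let $X\to\infty$. The polynomials $X^{-2}\Phi(\sqrt Xu,\sqrt Xt)-6t^2$ converge to $(u^2-t^2)^2+Nt^4-6t^2$. They share a positive definite leading form, so their minima converge as well. Hence
$$X^{-2}H(\sqrt Xu,\sqrt Xt,X)\to(u^2-t^2)^2+N(t^2-3/N)^2.$$
Apply (6) with $\xi=X$ and $u_i,t_i=\pm\sqrt{3X/N}$. The left side is $o(X)$, and the right side has norm $12X|\gamma|/N$. So $\gamma\to0$, a contradiction. This proves the first claim.

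For the second claim, let $\bar p$ be the homogenization of the polynomial just found. The form $D^4\bar p(x;y)$ is nonnegative when $y_3=0$. By (1), it is also nonnegative when $x_3=0$.

Let $p_+$ be the sum of the eighth powers of five linear forms, any three of which are independent. Then $D^4p_+(x;y)>0$ for $x,y\neq0$. By (F3), for each $\eta>0$ there is an $M$ such that $\bar p+\eta p_++Mx_3^8$ is 4-convex. If all these forms were 4-sos-convex, we could set $x_3=1$, $y_3=0$ and let $\eta\to0$ to conclude that $D^4p$ is sos. ∎

#### 5.2.2 Binary forms in all higher degrees

**Theorem 5.6.** *If $\alpha\ge\beta\ge2$ and $\alpha\ge3$, then $\mathcal H_{\alpha,\beta}$ contains a psd polynomial that is not sos.*

We will build polynomials with two or three narrow valleys parallel to the $s$-axis. Membership in $\mathcal H_{\alpha,\beta}$ forces the valleys to be tilted by different amounts, and a sum of squares cannot match all the tilts.

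**A basis.** By (3), $\mathcal H_{\alpha,\beta}$ has a basis $\varphi_k$, $-2\beta\le k\le2\alpha$, where $\varphi_k$ collects the terms with $i-l=k$. We normalize it so that
$$\varphi_i=s^i\psi_i(st),\qquad\varphi_{-l}=t^l\psi_{-l}(st)\qquad(i,l\ge0),$$
with $\psi_k(0)=1$. Each $\psi_k$ has positive coefficients, and its degree is even when $k$ is even. From (3),
$$\psi_{-l}'(0)=2\alpha\,\frac{2\beta-l}{l+1}.\tag{7}$$
For $f=\sum_{i\le2\alpha}f_is^i$ and $g=\sum_{l\le2\beta}g_lt^l$, put
$$E[f,g]=\sum_if_i\varphi_i+\sum_lg_l\varphi_{-l}.$$

**A symmetry.** Exchanging the two variables of the binary form gives the involution
$$h^*(s,t)=s^{2\alpha}t^{2\beta}h(1/s,1/t)$$
of $\mathcal H_{\alpha,\beta}$. Put $\nu=2\alpha-2\beta$. Then $\varphi_k^*$ is a positive multiple of $\varphi_{\nu-k}$. The involution exchanges $\varphi_{2\alpha}=s^{2\alpha}$ and $\varphi_{-2\beta}=t^{2\beta}$.

Let $\Omega=(1+s^2)^\alpha(1+t^2)^\beta$. Each quotient $h/\Omega$ is continuous on the torus $\mathbb{RP}^1\times\mathbb{RP}^1$. For $h=s^{2\alpha}+t^{2\beta}$, its only zeros are $(0,0)$ and $(\infty,\infty)$. We fix $h_+\in\mathcal H_{\alpha,\beta}$ with $h_+\ge\Omega$, namely a large multiple of $s^{2\alpha}+t^{2\beta}+(1+s)^{2\alpha}(1+t)^{2\beta}$.

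**Lemma 5.7.** *Let $h$ be a sum of polynomials $\varphi_k$ with $k$ even and $-2\beta<k<2\alpha$. If $M_1,M_2\ge1$ and $\max\{M_1,M_2\}$ is large enough, then*
$$h+M_1s^{2\alpha}+M_2t^{2\beta}\ge\tfrac12(s^{2\alpha}+t^{2\beta}).$$

*Proof.* Each such $\varphi_k$ is nonnegative when $|st|$ is small or large. In the remaining range, $|t|$ is comparable to $1/|s|$. There, with $\theta=(k+2\beta)/d\in(0,1)$ and a constant $K$,
$$|\varphi_k|\le K(s^{2\alpha})^\theta(t^{2\beta})^{1-\theta}\le KM_1^{-\theta}M_2^{\theta-1}\,(M_1s^{2\alpha}+M_2t^{2\beta}).$$
The factor $M_1^{-\theta}M_2^{\theta-1}$ tends to zero as $\max\{M_1,M_2\}\to\infty$. ∎

**The perturbation.** Fix the following data.

- Monic real-rooted polynomials $A$ of degree $a$ and $B$ of degree $b$, where $1\le a\le\alpha$, $2\le b\le\min\{3,\beta\}$ and $B(0)=0$.
- A polynomial $v$ of degree at most $2\beta-2b$, with $v(0)=1$.

Define
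$$G(T)=2\alpha(2\beta+1)\int_0^TB^2,\qquad w_T(S)=A(S)^2+G(T)S+J(T).$$
Here $J$ is a polynomial of degree at most two, chosen so that $\min_Sw_T(S)=0$ at every root $T$ of $B$. In particular, $w_0=A^2$.

For $\varepsilon\downarrow0$, put
$$\sigma=\varepsilon^{2b+1},\qquad\rho=\varepsilon^{2a-1},\qquad\text{so that}\quad\sigma^{2a-1}=\rho^{2b+1}.$$
Let $f_\varepsilon$ be polynomials of degree at most $2\alpha$, with bounded coefficients, such that $\sigma^{-2a}f_\varepsilon(\sigma S)\to A(S)^2$. Finally, set
$$g_\varepsilon(t)=\rho^{2b}B(t/\rho)^2\,v(t)+\sigma^{2a}J(t/\rho),\qquad h_\varepsilon=E[f_\varepsilon,g_\varepsilon].$$

**Lemma 5.8.** *With these definitions, the following hold.*

*(i) Coefficientwise in $(S,T)$,*
$$\frac{h_\varepsilon(\sigma S,\rho T)}{\sigma^{2a}}=\frac{B(T)^2v(\rho T)}{\sigma\rho}-2\alpha STB(T)^2+w_T(S)+o(1).$$

*(ii) On a fixed neighborhood of the origin, $h_\varepsilon\ge-o(\sigma^{2a})$ uniformly.*

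*(iii) Suppose that $h_\varepsilon^*$ also satisfies the bound in (ii), and that $h_\varepsilon\to h_0$ with $h_0\ge\frac12(s^{2\alpha}+t^{2\beta})$. Then $\tilde h_\varepsilon=h_\varepsilon+\eta_\varepsilon h_+$ is psd for some $\eta_\varepsilon=o(\sigma^{2a})$.*

*Proof.* (i) The contribution of $f_\varepsilon$ is $A(S)^2+o(1)$. Write
$$\rho^{-2b}g_\varepsilon(\rho T)=B(T)^2v(\rho T)+\sigma\rho J(T)=\sum_l\gamma_lT^l.$$
This polynomial tends to $B^2$. The contribution of $g_\varepsilon$ is
$$\frac1{\sigma\rho}\sum_l\gamma_lT^l\psi_{-l}(\sigma\rho ST)=\frac1{\sigma\rho}\sum_l\gamma_lT^l+S\sum_l\gamma_l\psi_{-l}'(0)T^{l+1}+o(1).$$
By (7), the last sum tends to $G(T)-2\alpha TB(T)^2$.

(ii) The coefficient of $s^i$ in $f_\varepsilon$ is $O(\sigma^{2a-i})$ for $i<2a$, tends to $1$ for $i=2a$, and is bounded for $i>2a$. The same holds for $g_\varepsilon$, with $\rho,b$ in place of $\sigma,a$. By Young's inequality, on a small fixed neighborhood of the origin and for small $\varepsilon$,
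$$E[f_\varepsilon,0]\ge\tfrac12s^{2a}-K\sigma^{2a},\qquad E[0,g_\varepsilon]\ge\tfrac12t^{2b}-K\rho^{2b}.\tag{8}$$

Consider points of this neighborhood where $h_\varepsilon\le0$. Since $\sigma^{2a}\le\rho^{2b}$, (8) gives $t=O(\rho)$. For such $t$,
$$E[0,g_\varepsilon]=g_\varepsilon(t)+O(|s|\rho^{2b+1})\ge-K'\sigma^{2a}-K'|s|\sigma^{2a-1}.$$
The first inequality in (8) now gives $s=O(\sigma)$.

So the rescaled points $(S,T)=(s/\sigma,t/\rho)$ stay bounded. Suppose a sequence of them converges to $(S_0,T_0)$ as $\varepsilon\to0$. Then (i) forces $B(T_0)=0$, and it gives $\liminf\sigma^{-2a}h_\varepsilon\ge w_{T_0}(S_0)\ge0$ along the sequence. This proves (ii).

(iii) The bound $h_\varepsilon/\Omega\ge-o(\sigma^{2a})$ holds near $(0,0)$ and near $(\infty,\infty)$. On the rest of the torus, $h_\varepsilon/\Omega$ converges uniformly to a function with a positive lower bound. ∎

Suppose that, in the situation of (iii), $\tilde h_\varepsilon=|R_\varepsilon|^2$ for all small $\varepsilon$. By (F1), the coefficients of $R_\varepsilon$ are bounded. By (i) and (F1), along a subsequence and for each root $T$ of $B$,
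$$\sigma^{-a}R_\varepsilon(\sigma S,\rho T)\to V_T(S),\qquad|V_T|^2=w_T.\tag{9}$$
Each $V_T$ has degree $a$. Since $A$ is real-rooted, $V_0=Ae$ for a unit vector $e$.

*Proof of Theorem 5.6.* The case $(\alpha,\beta)=(3,2)$ is Theorem 4.1. In the other cases, assume that every psd element of $\mathcal H_{\alpha,\beta}$ is sos.

**Part 1: $\beta=2$ and $\alpha\ge4$.** We perturb at both zeros of $s^{2\alpha}+t^4$, by different amounts. Take
$$A=S^\alpha,\qquad B=T(T-1),\qquad v=1,\qquad J(T)=J(1)\,T^2.$$
Then $\sigma=\varepsilon^5$ and $\rho=\varepsilon^{2\alpha-1}=o(\sigma)$. Put
$$h_\varepsilon=E[0,g_\varepsilon]+E[0,g_{2\varepsilon}]^*.$$
The second summand equals $E[f_\varepsilon,0]$, where
$$f_\varepsilon=(1+o(1))\,s^{2\alpha}+\sum_{j=1}^4O(\rho^j)\,s^{2\alpha-j}.$$
As $\rho=o(\sigma)$, Lemma 5.8 applies to $h_\varepsilon$. It applies in the same way to $h_\varepsilon^*$, with parameter $2\varepsilon$. Also $h_\varepsilon\to s^{2\alpha}+t^4$. So $\tilde h_\varepsilon$ is psd, and we can write
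$$\tilde h_\varepsilon=|R|^2,\qquad R=R_0(s)+tR_1(s)+t^2R_2(s),\qquad\deg R_j\le\alpha.$$

Let $q=R_0\cdot R_2=\sum_kq_ks^k$. Then
$$R(s,0)\cdot R(s,\rho)=\tilde h_\varepsilon(s,0)+\tfrac\rho2\,\partial_t\tilde h_\varepsilon(s,0)+\rho^2q(s).$$
Put $s=\sigma S$ and divide by $\sigma^{2\alpha}$. The derivative term tends to zero by Lemma 5.8(i), because $B^2$, $G$ and $J$ are divisible by $T^2$. Hence (9) gives
$$\rho^2\sigma^{-2\alpha}q(\sigma S)\to S^\alpha\big(e\cdot V_1(S)-S^\alpha\big).\tag{10}$$

The vector $s^\alpha t^2R(1/s,1/t)$ is a decomposition of $\tilde h_\varepsilon^*$, and for it $q$ is replaced by $s^{2\alpha}q(1/s)$. Along a further subsequence, the analogue of (10) therefore gives $q_k=O(\sigma^k/\rho^2)$. So the coefficient of $S^k$ on the left of (10) is $O(\sigma^{2k-2\alpha})$, which tends to zero for $k>\alpha$.

It follows that $e\cdot V_1(S)-S^\alpha$ is constant. The polynomial $w_1$ has a unique real zero $S_0$, and $S_0\ne0$ because $G(1)>0$. Since $V_1(S_0)=0$, the constant is $-S_0^\alpha$. The coefficient of $S^\alpha$ in (10) now reads
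$$\varepsilon^{-\alpha-2}\,q_\alpha\to-S_0^\alpha\ne0.$$

Reversing $q$ does not change $q_\alpha$. So the same argument for $\tilde h_\varepsilon^*$ gives $(2\varepsilon)^{-\alpha-2}q_\alpha\to-S_0^\alpha$. These two limits contradict each other.

**Part 2: $\beta\ge3$.** Fix $\omega\in(0,1)$ and take $B=T(T-\omega)(T-1)$, so that $\sigma=\varepsilon^7$. Choose $A$, and an index $k$ to be used below, from the table.

| Case | Range | $A$ | $\rho$ | $k$ |
|---|---|---|---|---|
| I | $\alpha=\beta$ | $S^3-S$ | $\varepsilon^5$ | 2 |
| II | $(\alpha,\beta)=(4,3)$ | $S^4$ | $\varepsilon^7$ | 2 |
| III | $\alpha>\beta$ and $\alpha\ge5$ | $S^5$ | $\varepsilon^9$ | 3 |

Let $u=1+Ms^{2\alpha-2a}$ if $a<\alpha$, and $u=1$ otherwise. Let $v=1+Mt^{2\beta-6}$ if $\beta>3$, and $v=1$ otherwise. Put
$$f_\varepsilon=\sigma^6A(s/\sigma)^2u(s)\quad\text{in case I},\qquad f_\varepsilon=s^{2a}u(s)+\rho^7s^\nu\quad\text{in cases II and III}.$$
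In cases II and III we have $\nu\ge2$, so $\sigma^{-2a}\rho^7\sigma^\nu=\sigma^{\nu-1}\to0$. Thus $f_\varepsilon$ has the required limit in every case.

*Nonnegativity.* By Lemma 5.7, we can fix $M$ so that $h_0=E[s^{2a}u,t^6v]$ is at least $\frac12(s^{2\alpha}+t^{2\beta})$. It remains to bound $h_\varepsilon^*$ near the origin.

In case I, the symmetry of (2) gives $h_\varepsilon^*(s,t)=h_\varepsilon(t,s)$, so Lemma 5.8(ii) provides the bound.

In cases II and III, $E[f_\varepsilon,0]^*$ is a nonnegative combination of basis elements of even index, including a fixed positive multiple of $\rho^7\varphi_0$. Near the origin it is therefore at least $c\rho^7$, with $c>0$. The polynomial $E[0,g_\varepsilon]^*$ is a combination of the $\varphi_{\nu+l}$. Its coefficients are $O(\rho^{6-l})$ for $l<6$, tend to a positive limit for $l=6$, and are bounded for $l>6$. As in (8), it is at least $-K\rho^{\nu+6}$ near the origin. Since $\nu\ge2$, the sum $h_\varepsilon^*$ is positive there.

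So $\tilde h_\varepsilon$ is psd, and (9) provides $V_0$, $V_\omega$ and $V_1$.

*A relation among the valleys.* Write $R_\varepsilon=\sum r_{ij}s^it^j$, and let $[V]_i$ denote the coefficient of $S^i$ in $V$. Then
$$[V_T]_i=\lim\sum_jr_{ij}\,\sigma^{i-a}\rho^j\,T^j.\tag{11}$$
For $i=k$, all terms with $j\ge2$ tend to zero:

- In cases I and III, $\sigma^{k-a}\rho^2$ equals $\varepsilon^3$ and $\varepsilon^4$ respectively.
- In case II, $\sigma^{k-a}\rho^2=1$. But $\tilde h_\varepsilon\to s^8+t^6$, so $r_{22}\to0$ by (F1) and (F2).

Hence $[V_\omega]_k=(1-\omega)[V_0]_k+\omega[V_1]_k$. Since $A$ has no term $S^k$, this becomes
$$[V_1]_k=[V_\omega]_k/\omega.\tag{12}$$
In case III we also have $\rho/\sigma\to0$, so (11) gives $[V_1]_4=[V_0]_4=0$.

*Merging two valleys.* Let $\omega\to0$, and note that $G(\omega)=O(\omega^5)$.

In case I, the minimizers of $w_\omega$ stay bounded, so $J(\omega)=O(\omega^5)$. Thus $w_\omega=O(\omega^5)$ at $S=0,\pm1$, and
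$$[V_\omega]_2=\tfrac12\big(V_\omega(1)+V_\omega(-1)\big)-V_\omega(0)=O(\omega^{5/2}).$$

In cases II and III, put $\lambda=G(\omega)^{1/(2a-1)}$. The polynomial $\lambda^{-2a}w_\omega(\lambda S)$ does not depend on $\omega$. By (F1), $[V_\omega]_k=O(\lambda^{a-k})$. This is $O(\omega^{10/7})$ in case II and $O(\omega^{10/9})$ in case III.

In every case, (12) gives $[V_1]_k\to0$. A subsequential limit $W=\sum W_iS^i$ of $V_1$ therefore satisfies
$$|W|^2=A^2+\Gamma S+c,\qquad W_k=0,$$
where $c$ is a constant and $\Gamma=2\alpha(2\beta+1)\int_0^1T^4(T-1)^2\,dT>0$. We show that this is impossible.

- In case I, $U=W-AW_3$ is affine. The identity $|U|^2=\Gamma S+c$ holds at the three roots of $A$, hence everywhere. This forces $\Gamma=0$.
- In case II, the coefficient of $S^2$ gives $W_1=0$. Then $\Gamma=2W_0\cdot W_1=0$.
- In case III, $W_3=W_4=0$, so the coefficient of $S^4$ gives $W_2=0$. We conclude as in case II. ∎

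#### 5.2.3 All remaining degrees and dimensions

A counterexample remains one when it is viewed as a polynomial in more variables. For the cones of polynomials, it also remains one when $d$ increases.

*Proof of Theorem 5.2.* If $\min\{m,d-m\}\le2$, use (1) and Theorem 2.2. Otherwise $4\le m\le d-4$. For $d=8$, use Theorems 5.4 and 5.5. For $d\ge10$, use Theorem 5.6. ∎

*Proof of Theorem 5.1.* The cases of equality are in Theorem 5.3. The following examples cover all other cases.

- For $n=2$ and $d\ge m+4$: the polynomial of Theorem 5.5 if $m=4$, and a binary form of degree $m+4$ from Theorem 5.6 if $m\ge6$.
- For $n\ge3$ and $(n,m)\ne(3,4)$: a form $p$ of degree $m$ that is psd but not sos. Here $D^mp=m!\,p(y)$.
- For $(n,m)=(3,4)$ and $d\ge6$: the ternary sextic of [2] that is convex but not sos-convex. By (1), it lies in $C^4_{3,6}\setminus\Sigma C^4_{3,6}$. ∎

## 6 Semidefinite representations for binary forms

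A *spectrahedral shadow* is a linear image of the feasible set of a semidefinite program. The nonnegative binary forms and the convex binary forms are both spectrahedral shadows. One might hope that the same is true at higher orders, with some certificate other than $m$-sos-convexity.

**Theorem 6.1.** *Suppose that $d\ge16$ and $4\le m\le d-4$, or that $(d,m)=(12,6)$. Then $C^m_{2,d}$ is not a spectrahedral shadow.*

We use the following result of Scheiderer [13, Prop. 3.2]. Suppose the closed conic hull of a semialgebraic set $Z\subseteq\mathbb R^N$ is a spectrahedral shadow. Then there are a morphism $\phi:X\to\mathbb A^N$ of affine real varieties with $Z\subseteq\phi(X(\mathbb R))$, and a finite-dimensional space $\mathcal U\subseteq\mathbb R[X]$, such that every linear form nonnegative on $Z$ pulls back to a sum of squares of elements of $\mathcal U$.

*Proof.* Suppose that $C^m_{2,d}$ is a spectrahedral shadow. Then so is its dual, which is the closed conic hull of the point evaluations on $\mathcal H_{\alpha,\beta}$. Apply Scheiderer's result and compose with a semialgebraic section of $\phi$; compare [4, Thm. 7]. We obtain a vector $F$ of semialgebraic functions on $\mathbb R^2$ such that every psd $h\in\mathcal H_{\alpha,\beta}$ equals $|QF|^2$ for some square matrix $Q$.

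The functions $F$ are smooth on a dense open set. The group $GL_2(\mathbb R)$ preserves $C^m_{2,d}$ and is transitive on pairs of independent vectors $(x,y)$. After a change of coordinates, we may thus assume that the representation holds on a closed ball around $(s,t)=(0,0)$ on which $F$ is smooth. We may also assume that the entries of $F$ are linearly independent there.

Take a family $\tilde h_\varepsilon=|Q_\varepsilon F|^2$ as in Lemma 5.8(iii). Integrating over the ball shows that $Q_\varepsilon$ is bounded. Let $R_\varepsilon$ be the Taylor polynomial of $Q_\varepsilon F$ of degree seven at the origin. Its coefficients are bounded.

In all families used below, $\sigma,\rho\le\varepsilon^5$ and $\sigma^a\ge\varepsilon^{35}$. So the Taylor remainder at $(\sigma S,\rho T)$ is $O(\varepsilon^{40})=o(\sigma^a)$, and (9) and (11) still hold. Cases I and III of the proof of Theorem 5.6 used only these facts about $R_\varepsilon$. This gives a contradiction for all $\beta\ge3$ in the stated range.

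There remains the case $\beta=2$, $\alpha\ge6$. For $\lambda>2$, take
$$A=S(S-1)(S-2)(S-\lambda),\qquad B=T(T-1),\qquad v=1,\qquad f_\varepsilon=\sigma^8A(s/\sigma)^2u(s).$$
Here $u=1+Ms^4$ if $\alpha=6$, and $u=1+s^{\nu-8}+Ms^{2\alpha-8}$ if $\alpha>6$. Choose $M$ by Lemma 5.7. The limit $h_0$ contains $\varphi_\nu$ with a positive coefficient, so $h_0^*(0,0)>0$. Thus Lemma 5.8(iii) applies.

Now $\sigma=\varepsilon^5$ and $\rho=\varepsilon^7$. By (11), $U=V_1-V_0$ has degree at most two. At the roots of $A$,
$$|U(S)|^2=G(1)S+J(1).$$
Let $\lambda\to\infty$. Since $A^2\ge S^2$ for $S\le0$, we have $0\le J(1)\le G(1)^2/4$. The values at $S=0,1,2$ show that $U$ stays bounded. The value at $S=\lambda$ then shows that $[U]_2\to0$. A subsequential limit of $U$ is therefore affine, and its squared norm agrees with $G(1)S+c$ at three points. This forces $G(1)=0$, a contradiction. ∎

**Corollary 6.2.** *For even $m\ge2$, the cone of sums of $m$-th powers of binary quadratic forms is a spectrahedral shadow if and only if $m\le4$.*

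*Proof.* This cone is closed [12, Thm. 3.6]. The averaging argument in the proof of Theorem 5.4, with exponent $2m$ in place of $8$, shows that its dual is $C^m_{2,2m}$. Apply Theorem 5.2 for $m\le4$ and Theorem 6.1 for $m\ge6$. ∎

## 7 Concluding remarks and an open problem

For forms in three or more variables, the coincidence observed in [2] extends to every order. For binary forms of degree at least ten it does not. There, nonnegativity and convexity are the only conditions in this family for which the sum of squares test is exact. From degree sixteen on, they are the only ones that any semidefinite program can describe.

Up to the symmetry $m\leftrightarrow d-m$, Theorem 6.1 leaves four cones of binary forms undecided:
$$C^4_{2,10},\qquad C^4_{2,12},\qquad C^4_{2,14},\qquad C^6_{2,14}.$$
Each is strictly larger than its sos counterpart. Our proofs of this use global information about the squared polynomials, which a local Taylor expansion does not retain. *Is any of these four cones a spectrahedral shadow?* A positive answer would contrast with the cones of nonnegative forms, which are spectrahedral shadows only when they equal the sos cone [13, Cor. 4.25].
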